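# Which Reflections Make In-Context Search Efficient? A Worst-Case Characterization up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In *in-context search*, a model attempts a problem, reflects on where the attempt first went wrong, and tries again. Wolf, Wies and Shashua gave a sufficient condition for this to take polynomially many attempts. We give necessary and sufficient conditions. In our setting, traces have $n$ steps with at most $W$ choices each, and a correct trace is recognized when produced. The searcher knows a *guarantee*: for each attempt and each possible location of its first error, a convex set containing the law of the reflection. For every such guarantee and any number of solutions, we determine the optimal worst-case number of attempts up to a factor $\widetilde O(nW)$. A rule that changes only the logits along the latest attempt attains this bound. For guarantees that depend only on the error's position, and polynomial $W$, search is polynomial exactly when no feedback distribution is consistent, at some inverse-polynomial precision, with more than $O(\log_W n)$ positions. For example, a reflection that is right with probability $p\ge 1/n$ and otherwise adversarial costs $W^{1/p}$ attempts, up to polynomial factors. We also characterize polynomial search when a positional guarantee holds only on average over the base model's continuations, for a fixed reflector and inverse-polynomial tolerance. The criterion is then different, and accuracy has a threshold at $1/2$.

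## 1 Introduction

Large reasoning models solve hard problems by making an attempt, criticizing it, and making another with the criticism still in context [1, 2]. Sampling independent attempts can take time exponential in the length of a solution. The gain from sequential search must therefore come from what the criticism reveals.

Wolf, Wies and Shashua [3], building on Shalev-Shwartz and Shashua [4], made this precise. Their reflection flags one step of a failed attempt, and the model lowers that step's logit. Polynomially many attempts suffice if the flag lands on the earliest error with non-negligible probability, correct steps are flagged only a bounded number of times, and there are polynomially many solutions. If the flags come late, their rule can take exponentially long.

These results treat particular kinds of reflection and one update rule. A reflection may accuse correct steps indefinitely, return a score or a sentence, or be reliable on some kinds of steps and poor on others. When the rule fails, it is also unclear whether the feedback was too weak or the rule used it badly. We therefore ask which reflections allow *any* algorithm to search efficiently, and whether logit reweighting can match that algorithm.

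We answer both questions in the worst case, up to polynomial factors. Section 3 describes a reflection by a known convex constraint on its law, given the attempt and the location of its first error. Within that constraint the reflector is an adaptive adversary. One coefficient $\kappa$ then governs the problem. Every algorithm needs $\Omega(1/\kappa)$ attempts (Theorem 4.1), and a logit reweighting rule needs $\widetilde O(nW/\kappa)$ (Theorem 4.2). The rule works by *acquittal*: it accumulates evidence that a step is not the first error, and commits to the step once the evidence is strong. Its cost does not grow with the number of solutions.

When the constraint depends only on the error's position, we evaluate $\kappa$ up to a factor $2nW$ (Theorem 4.3). The deciding quantity is the number of positions that one feedback distribution can be consistent with. Early localization is unnecessary, and a reflection that flags only the last two steps can suffice.

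Section 5 considers guarantees that hold only on average over the base model's continuations of an error. This allows the reflector to be systematically wrong on particular attempts. The deciding quantity becomes the number of non-overlapping stretches of a trace in which positions can be confused.

Our contributions are:

- Upper and lower bounds, matching up to $\widetilde O(nW)$, for every known convex per-attempt guarantee. The upper bound is attained by local logit updates.
- Explicit criteria for polynomial search under positional guarantees, both per attempt and on average. Any constant per-attempt accuracy suffices. For a fixed reflector, a constant average accuracy above $1/2$ suffices and one below $1/2$ does not.

## 2 Related Work

**Search with reflection and verifiers:** The closest work is [3], from which we take the tree of prefixes, feedback about the first error, and the count of attempts. Search that prunes failed branches is analyzed in [4]. Rohatgi et al. [5] show that stochastic backtracking tolerates errors in a value function. Sunkaraneni et al. [6] amplify critics and comparators that have an edge at each step, and show that local criticism can be NP-hard. Balcan et al. [7] learn verifiers from first-error labels, and Samanta et al. [8] study self-localization empirically. We assume no edge at any step: a correct step may be accused more often than an incorrect one.

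**Searching with lies:** Noisy search in trees and graphs has been studied with answers that are right with probability above $1/2$ [9] and with permanently faulty advice [10]. Our searcher recognizes a solution on producing it, and the reflection may be wrong most of the time. Following the heaviest branch of a set of candidates is the standard idea of generalized binary search [11]. Pruning a self-reduction tree with partial information is a classical method in complexity theory [12, 13].

**Interactive decision making:** The coefficient $\kappa$ is modeled on the decision–estimation coefficient [14], which Chen and Rakhlin [15] extend to constrained adversaries. Our lower bound follows the change-of-measure argument of that theory. Our multipliers are Hellinger tests [16] used as e-values [17], chosen by minimax as in exploration by optimization [18]. The general upper bound of [15] scales with the logarithm of the number of possible environments. That logarithm is of order $W^n$ here, because the set of solutions is arbitrary. Acquittal removes this cost. We also show that sampling from the reweighted model explores well enough, and we derive the explicit criteria.

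## 3 In-Context Search under a Reflection Guarantee

### 3.1 Reasoning Traces and Attempts

Fix $n,W\ge2$ and a finite set $\mathcal A$ of at least $W$ steps. A set $Y\subseteq\mathcal A^n$ is a *$W$-tree* if each prefix of its members has at most $W$ one-step extensions, called children. A base model $P$ is a distribution whose support $Y$ is a $W$-tree.

An unknown nonempty subset of $Y$ is *correct*. A prefix is *viable* if it extends to a correct trace. A *first-error prefix* is a non-viable child of a viable prefix. Each incorrect trace $y$ has exactly one, denoted $y_{1:k(y)}$. As in [3], $P$ has *$\gamma$-local support* if, from every viable proper prefix, it moves to a viable child with probability at least $\gamma$.

In each round a *searcher* submits an attempt $y\in Y$. If $y$ is correct, the search ends. Otherwise the searcher receives a reflection $\sigma$ from a finite set $\Sigma$.

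### 3.2 Reflection Guarantees

**Definition 3.1 (Guarantee).** A guarantee assigns to each $y\in\mathcal A^n$ and $k\in[n]$ a nonempty closed convex set $\mathcal P_k(y)$ of distributions on $\Sigma$. It is *positional* if $\mathcal P_k(y)=\mathcal P_k$ does not depend on $y$.

**Assumption 3.2 (Per-attempt validity).** Conditioned on the history and on an incorrect attempt $y$, the law of the reflection belongs to $\mathcal P_{k(y)}(y)$.

The reflector may otherwise depend on the history and on the correct set. Convexity expresses that it may randomize between permitted behaviors.

The *sampling complexity* $T^\star$ is the least $T$ for which some searcher succeeds within $T$ attempts with probability at least $2/3$, for every base model, correct set and valid reflector. The searcher knows the guarantee and the base model, and its computation is unrestricted.

Write $H(q,Q)=1-\sum_\sigma\sqrt{q(\sigma)Q(\sigma)}$ for the squared Hellinger distance. It satisfies $\mathrm{TV}\le\sqrt{2H}$. A distance to a set means the minimum over that set. Let
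$$B_k(y)=\{z:\ z_{<k}=y_{<k},\ z_k\ne y_k\}$$
be the traces that first leave $y$ at step $k$.

**Definition 3.3 (Reflection coefficient).** For a distribution $\mu$ on traces and an attempt $y$, put $m_k=\mu(B_k(y))$ and
$$I_\mu(y)=\min_q\sum_{k=1}^n m_k\,H(q,\mathcal P_k(y)),\qquad V_\mu(y)=\mu(y)+I_\mu(y).$$
Here $q$ ranges over distributions on $\Sigma$. The reflection coefficient is
$$\kappa=\inf_\mu\ \max_{y\in\operatorname{supp}\mu}V_\mu(y),$$
where $\mu$ ranges over distributions whose support is a $W$-tree.

If the solution is drawn from $\mu$, then $\mu(y)$ is the chance that $y$ succeeds, and $I_\mu(y)$ measures what the reflector cannot avoid revealing. We have $V_\mu\le1$ and $\kappa\ge W^{-n}$.

### 3.3 Reweighting with Acquittal

The update uses the following multipliers, constructed in Appendix C.

**Lemma 3.4 (Multipliers).** For every $\mu$ and $y$ there are functions $w_1,\dots,w_n:\Sigma\to(0,\infty)$ such that

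1. $\mathbb E_Q[1/w_k]\le1$ for all $k$ and all $Q\in\mathcal P_k(y)$;
2. $\sum_k m_k(1-w_k(\sigma))\ge I_\mu(y)/2$ for every $\sigma\in\Sigma$.

**Definition 3.5 (Acquittal protocol).** Fix a horizon $T$ and $\delta\in(0,1)$, and let $\Lambda=2T/\delta$. Let $\pi$ be the model that, at each prefix, mixes $P$ equally with the uniform distribution on the children. Start with weights $Z(z)=\pi(z)$ on traces and credits $E(v)=1$ on prefixes. In each round:

1. Sample $y$ from $\mu\propto Z$, fix multipliers for $(\mu,y)$, and submit $y$.
2. On receiving $\sigma$, set $Z(y)=0$. For each $k$, multiply the weights on $B_k(y)$ by $w_k(\sigma)$ and divide $E(y_{1:k})$ by $w_k(\sigma)$.
3. For each $k$ with $E(y_{1:k})\ge\Lambda$, *acquit* $y_{1:k}$ by setting the weights on $B_k(y)$ to zero.

The protocol gives up if all weights vanish.

This is a local logit update. Let $c_k$ be the total factor applied to $B_k(y)$ in a round. Next-step distributions at reachable prefixes off $y$ do not change. Along $y$, the update is
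$$\ell(y_k\mid y_{<k})\ \leftarrow\ \ell(y_k\mid y_{<k})+\log\frac{r_k}{c_k},\qquad r_k=\frac{\sum_{j>k}m_jc_j}{\mu(y)+\sum_{j>k}m_j}.$$
Increments can have either sign and can be infinite. If $r_k=c_k=0$, the prefix $y_{<k}$ is never reached again.

An acquittal makes a conditional claim: *if* the parent is viable, so is this child. It can therefore be issued deep in a trace while earlier steps are still in doubt.

## 4 When Does Reflection Help?

### 4.1 Failure Conditions

A small coefficient rules out efficient search by any method, including explicit tree search.

**Theorem 4.1 (Lower bound for all searchers).** For every guarantee, $T^\star\ge 1/(54\kappa)$. This holds even with one correct trace, $(1/W)$-local support, and a reflector that ignores the history.

The proof is in Appendix B.

### 4.2 Success Conditions

Up to a polynomial factor, this is the only obstruction.

**Theorem 4.2 (Reweighting is near-optimal).** Fix any guarantee and $\delta\in(0,1)$. There is a horizon
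$$T=O\!\left(\frac{nW}{\kappa}\log\frac{nW}{\kappa\delta}\right)$$
such that the acquittal protocol succeeds within $T$ attempts with probability at least $1-\delta$, for every base model, every correct set, and every reflector satisfying Assumption 3.2.

By Theorem 4.1, the protocol uses $O(nWT^\star\log(nWT^\star/\delta))$ attempts. So no search procedure beats local logit reweighting by more than a polynomial factor in the worst case.

The proof, in Appendix C, tracks the total weight. In expectation it shrinks by a factor $1-\kappa/8$ in each round, whatever the reflector says. Meanwhile, with high probability, some correct trace keeps a weight of at least $(2\Lambda)^{-nW}$. Evidence for one solution can lower the weight of another, and acquittal caps this loss.

### 4.3 An Explicit Criterion

For a positional guarantee, define
$$\lambda=\min_{0\le d\le n}\ \min_{1\le s_1<\dots<s_d\le n}\ \min_q\left[W^{-d}+\sum_{j=1}^d W^{-(j-1)}H(q,\mathcal P_{s_j})\right].$$
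Define also the *ambiguity* at precision $\varepsilon$:
$$D(\varepsilon)=\max_q\ \bigl|\{k:\ H(q,\mathcal P_k)\le\varepsilon\}\bigr|.$$

**Theorem 4.3 (Positional guarantees).** For every positional guarantee, $\lambda/(2nW)\le\kappa\le\lambda$. Hence
$$\frac1{54\lambda}\ \le\ T^\star\ \le\ O\!\left(\frac{n^2W^2}{\lambda}\log\frac{nW}{\lambda}\right).$$
Moreover, for every $\varepsilon\in[0,1]$,
$$\varepsilon\,W^{-D(\varepsilon)}\ \le\ \lambda\ \le\ W^{-D(\varepsilon)}+2\varepsilon. \tag{1}$$

**Corollary 4.4 (Criterion for polynomial search).** Consider a sequence of positional guarantees with $W\le\mathrm{poly}(n)$. Then $T^\star\le\mathrm{poly}(n)$ if and only if there is a constant $c>0$ such that $D(n^{-c})\le c\log_W n$ for all large $n$.

**Corollary 4.5 (Reflections that flag one step).** Let $\Sigma=[n]$, and let each guarantee below hold per attempt.

- **(a) Arbitrary false accusations.** Suppose the flag equals $k(y)$ with probability at least $p\in[1/n,1]$. Then $W^{\lfloor1/p\rfloor}/54\le T^\star\le\mathrm{poly}(n,W)\,W^{1/p}$.
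- **(b) Delay.** Suppose the flag never precedes $k(y)$, and is at most $k(y)+\Delta$ with probability at least $p>0$, for an integer $0\le\Delta<n$. Then $W^{\Delta+1}/54\le T^\star\le\mathrm{poly}(n,W,1/p)\,W^{\Delta}$.
- **(c) Late flags.** Suppose the flag is $n$ with probability $k(y)/n$ and $n-1$ otherwise. Then $T^\star\le\mathrm{poly}(n,W)$.

By (a), for constant $W$ the accuracy needed for polynomial search is of order $1/\log n$. The upper bound in (b) needs neither the upward-propagation assumption of [3] nor a bound on the number of solutions. The warm-up of $m_r$ exposures allowed in [3] costs a factor $m_r+1$: repeat each attempt that many times and use the last reflection. In (c), a rule that penalizes only flagged steps never changes the first $n-2$ steps, yet the feedback supports efficient search.

The exponent in (a) also limits how accurate an efficient reflector can be. View an assignment to a CNF formula as a trace with one step per variable. A uniformly random flag has accuracy $1/n$.

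**Proposition 4.6 (Beating a random flag is hard).** Let $c>1$ be a constant. Suppose a randomized polynomial-time algorithm outputs $k(y)$ with probability at least $c/n$, for every satisfiable CNF formula on $n\ge c$ variables and every non-satisfying assignment $y$. Then CNF-SAT has a bounded-error randomized algorithm running in time $2^{n/c}$ times a polynomial in the input size.

This would refute the randomized strong exponential time hypothesis [19]. The results of this subsection are proved in Appendix D.

## 5 Reflection That Is Reliable Only on Average

Assumption 3.2 constrains the reflector on every attempt. A reflector may instead do well on typical continuations of an error and fail every time on others. Throughout this section the guarantee is positional.

**Assumption 5.1 (Average validity with tolerance $\xi$).** The reflection on $y$ is drawn from a law $K(y)$, independently of the history. For each first-error prefix $v$, the average
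$$q(v)=\sum_yP(y\mid v)K(y)$$
satisfies $\mathrm{TV}(q(v),\mathcal P_{|v|})\le\xi$.

Let $T^\star_{\rm avg}(\xi)$ be the sampling complexity under this assumption.

**Definition 5.2 (Confusable pairs).** A pair of positions $k<j$ is *$\varepsilon$-confusable* if
$$\mathrm{TV}\bigl(\mathcal P_k,\ \operatorname{conv}(\mathcal P_{k+1}\cup\dots\cup\mathcal P_j)\bigr)\le\varepsilon.$$
Let $M(\varepsilon)$ be the largest number of $\varepsilon$-confusable pairs with $k_1<j_1\le k_2<j_2\le\cdots$.

**Theorem 5.3 (Sampling complexity under average validity).** For every positional guarantee:

1. If $\varepsilon\ge0$, $\beta\in(0,1)$ and $\xi\ge\varepsilon+\beta$, then
$$T^\star_{\rm avg}(\xi)\ \ge\ \tfrac23\max\{(W-1)^{M(\varepsilon)},\ W^{M(\varepsilon)/2}\}.$$
This holds even with one correct trace and $(\beta/W)$-local support.
2. If $\varepsilon\in(0,1]$ and $\xi\le\varepsilon/4$, then for every $\delta\in(0,1)$ there is a searcher that, on every instance, succeeds with probability at least $1-\delta$ within
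$$O\!\left(\frac{n^3W^{M(\varepsilon)+2}}{\varepsilon^2}\log\frac{nW^{M(\varepsilon)+2}}{\delta}\right)$$
attempts.

**Corollary 5.4 (Criterion and threshold).**

- **(a)** Consider a sequence of positional guarantees with $W\le\mathrm{poly}(n)$. Then $T^\star_{\rm avg}(\xi)$ is polynomial for some inverse-polynomial $\xi$ if and only if there is a constant $c>0$ such that $M(n^{-c})\le c\log_Wn$ for all large $n$.
- **(b)** Suppose a fixed reflector flags each first error with probability at least $p\in(0,1]$, averaged over that error's continuations. If $p>1/2$, then $\widetilde O(n^3W^2/(p-\frac12)^2)$ attempts suffice. If $p<1/2$, then at least $\frac23W^{(n-1)/2}$ attempts are needed in the worst case, even with $((\frac12-p)/W)$-local support.

The two criteria differ in how confusion accumulates. Under per-attempt validity, an adversary must hide many positions behind one feedback distribution. Under average validity, it can meet its obligation for one position on the likely continuations, and start afresh on the unlikely ones. Proofs are in Appendix E.

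## 6 Discussion

For positional guarantees, the worst-case value of a reflection is set by how many locations of the first error it can leave in doubt. Delay and false accusations matter only through this ambiguity, up to polynomial factors. For every per-attempt guarantee, local logit updates recover the available benefit up to a polynomial factor, using evidence in favor of steps as well as against them.

The results also bear on how reflection is evaluated. Per-attempt accuracy $0.49$ guarantees polynomial search, while average accuracy $0.49$ permits exponential search. An accuracy figure should therefore come with some measure of whether the mistakes persist on repeated queries. Appendix A lists the limitations of the analysis.

## References

[1] N. Shinn et al. Reflexion: Language agents with verbal reinforcement learning. NeurIPS, 2023.

[2] D. Guo et al. DeepSeek-R1: Incentivizing reasoning capability in LLMs via reinforcement learning. arXiv:2501.12948, 2025.

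[3] Y. Wolf, N. Wies, A. Shashua. When does in-context search help? A sampling-complexity theory of reflection-driven reasoning. arXiv:2607.06720, 2026.

[4] S. Shalev-Shwartz, A. Shashua. From reasoning to super-intelligence: A search-theoretic perspective. arXiv:2507.15865, 2025.

[5] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[6] V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio, T. Galanti. Inference-time amplification of weak reasoning models. arXiv:2605.14163, 2026.

[7] M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, D. Sharma. Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.

[8] A. Samanta et al. Structure enables effective self-localization of errors in LLMs. arXiv:2602.02416, 2026.

[9] E. Emamjomeh-Zadeh, D. Kempe, V. Singhal. Deterministic and probabilistic binary search in graphs. STOC, 2016.

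[10] L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403.

[11] S. Dasgupta. Analysis of a greedy active learning strategy. NIPS, 2004.

[12] R. Beigel, M. Kummer, F. Stephan. Approximable sets. Information and Computation, 1995.

[13] L. A. Hemaspaandra. The power of self-reducibility: Selectivity, information, and approximation. arXiv:1902.08299, 2019.

[14] D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[15] F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

[16] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[17] P. Grünwald, R. de Heide, W. Koolen. Safe testing. Journal of the Royal Statistical Society B, 2024.

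[18] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.

[19] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. Journal of Computer and System Sciences, 2001.

[20] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

## Appendix A: Limitations

**Assumptions:** The searcher knows the guarantee, can list the children of a prefix, and recognizes a correct trace. Attempts must lie in the support of the base model. Section 5 also requires a positional guarantee and a reflector that does not depend on the history.

**Theoretical results:** The bounds are worst-case, and a particular base model or a cooperative reflector can be much easier. The polynomial factors are not optimized. For the basic model of [3] with one solution, that paper gives a smaller polynomial. The two halves of Theorem 5.3 use different tolerances, and Corollary 5.4 does not treat $p=1/2$.

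**Computation:** Except in Proposition 4.6, we count attempts and not running time. Each round of the protocol solves a convex feasibility problem in $n|\Sigma|$ variables. We do not claim that trained models implement this protocol.

## Appendix B: Proof of Theorem 4.1

Fix $\mu$ whose support $Y$ is a $W$-tree, and let $\nu=\max_{y\in Y}V_\mu(y)$. The base model chooses uniformly among the children in $Y$. The only correct trace is $z\sim\mu$.

For each $y$, let $q_y$ attain the minimum in $I_\mu(y)$, and let $Q_{y,k}\in\mathcal P_k(y)$ be closest to $q_y$ in $H$. The reflector answers $y$ with a sample from $Q_{y,k(y)}$.

Define a cost by $c_z(z)=1$ and $c_z(y)=H(q_y,Q_{y,k})$ when $z\in B_k(y)$. For every $y\in Y$,
$$\mathbb E_{z\sim\mu}\,c_z(y)=V_\mu(y)\le\nu.$$

By fixing its random bits, we may assume the searcher is deterministic. Let $\mathbb P_0$ be the law of $T$ rounds in which every attempt $y_t$ is declared incorrect and answered from $q_{y_t}$. This law does not depend on $z$. Let $G_z$ be the event $\sum_{t\le T}c_z(y_t)\le1/18$. By Markov's inequality,
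$$\mathbb E_z\,\mathbb P_0(G_z^c)\le18T\nu.$$

Let $\mathbb P_z$ be the law in which round $t$ is answered by the true reflector if $\sum_{s\le t}c_z(y_s)\le1/18$, and as in $\mathbb P_0$ otherwise. This agrees with the real process until the cumulative cost exceeds $1/18$. Submitting $z$ costs $1$, so the real success probability is at most $\mathbb P_z(G_z^c)$.

To compare the two laws, let $b_t$ be the affinity $1-H$ between their conditional signal laws in round $t$. It equals $1-c_z(y_t)$ while the cumulative cost is at most $1/18$, and $1$ afterwards. So $\prod_tb_t\ge17/18$ on every history.

Let $R$ be the process whose signal law in each round is the normalized geometric mean of the two conditional laws. Then
$$1-H(\mathbb P_z,\mathbb P_0)=\mathbb E_R\prod_tb_t\ge\frac{17}{18},$$
and hence $\mathrm{TV}(\mathbb P_z,\mathbb P_0)\le1/3$.

The success probability, averaged over $z$, is thus at most $18T\nu+1/3$. Reaching $2/3$ requires $T\ge1/(54\nu)$. Letting $\nu$ approach $\kappa$ completes the proof. ∎

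## Appendix C: Proof of Theorem 4.2

We use the minimax theorem [20] in the following form. For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.

**Proof of Lemma 3.4.** Let $\mathcal W_k$ be the convex set of positive functions satisfying condition 1. Fix $q$ and put $b=1-H(q,\mathcal P_k(y))$. For every $Q$,
$$\inf_{u>0}\bigl(\mathbb E_qu+\mathbb E_Q[1/u]\bigr)=2\sum_\sigma\sqrt{q(\sigma)Q(\sigma)}.$$
By minimax, for each $\eta>0$ there is a function $u>0$ with $\mathbb E_qu+s\le2(b+\eta)$, where $s=\max_{Q\in\mathcal P_k(y)}\mathbb E_Q[1/u]$. The function $w=su$ lies in $\mathcal W_k$, and $\mathbb E_qw=s\,\mathbb E_qu\le(b+\eta)^2$. Therefore
$$\sup_{w\in\mathcal W_k}\mathbb E_q[1-w]\ \ge\ 1-b^2\ \ge\ H(q,\mathcal P_k(y)).$$
A second application of minimax, with each $w_k$ ranging over $\mathcal W_k$, gives
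$$\sup_{w_1,\dots,w_n}\min_q\sum_km_k\mathbb E_q[1-w_k]=\min_q\sum_km_k\sup_{w_k}\mathbb E_q[1-w_k]\ \ge\ I_\mu(y).$$
If $I_\mu(y)>0$, some choice attains at least $I_\mu(y)/2$, and taking $q$ to be a point mass gives condition 2. If $I_\mu(y)=0$, take every $w_k\equiv1$. ∎

The next lemma shows that an ordinary sample from the current model is informative enough.

**Lemma C.1.** If the support of $\mu$ is a $W$-tree, then $\mathbb E_{y\sim\mu}V_\mu(y)\ge\kappa/4$.

*Proof.* Let $U=\{y\in\operatorname{supp}\mu:V_\mu(y)<\kappa/2\}$, and suppose $\mu(U)\ge1/2$. Then $\mu'=\mu(\cdot\mid U)$ satisfies $\mu'\le2\mu$. The value $V$ is monotone and homogeneous in the masses, so $V_{\mu'}(y)\le2V_\mu(y)<\kappa$ on the support of $\mu'$. This contradicts the definition of $\kappa$. Hence $\mu(U)<1/2$, and the claim follows. ∎

Let $A$ be the event that no first-error prefix is acquitted within $T$ rounds.

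**Lemma C.2.** $\Pr(A)\ge1-\delta/2$.

*Proof.* Let $S_t$ be $T-t$ plus the total credit of the first-error prefixes that have appeared in the first $t$ attempts. Freeze $S_t$ when the protocol stops.

An incorrect attempt $y$ contains exactly one first-error prefix. Its credit is multiplied by $1/w_{k(y)}(\sigma)$. Given the history and $y$, this factor has mean at most $1$, by Assumption 3.2 and Lemma 3.4. If the prefix is new, its initial credit of $1$ is offset by the decrease in $T-t$.

Thus $S_t$ is a nonnegative supermartingale with $S_0=T$. By Ville's maximal inequality, it reaches $\Lambda$ with probability at most $T/\Lambda=\delta/2$. ∎

**Lemma C.3.** On $A$, after any $t\le T$ unsuccessful rounds, some correct trace has weight at least $(2\Lambda)^{-nW}$.

*Proof.* A prefix has at most one acquitted child. Indeed, only one of its children is updated in a round, and the siblings of an acquitted child are never sampled again.

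Build a trace $z$ from the root. Move to the acquitted child if there is one, and to any viable child otherwise. On $A$, an acquitted child of a viable prefix is viable, so $z$ is correct.

The trace $z$ has not been submitted, and no sibling of a prefix of $z$ has been acquitted. Its weight was therefore never set to zero.

In a round with $z\in B_k(y)$, the weight of $z$ is multiplied by $w_k(\sigma)$. The same number divides the credit of $y_{1:k}$, which is the only prefix of $y$ that is a sibling of a prefix of $z$. Hence
$$Z(z)=\pi(z)\prod_vE(v)^{-1},$$
where $v$ ranges over the at most $n(W-1)$ siblings of prefixes of $z$. None of them is acquitted, so each has $E(v)<\Lambda$. Finally, $\pi(z)\ge(2W)^{-n}\ge2^{-nW}$. ∎

**Proof of the theorem.** Let $X_t$ be the total weight after round $t$, set to zero once the search has succeeded. Then $X_0=1$. If the attempt $y$ in round $t$ is incorrect, Lemma 3.4 gives, for every signal,
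$$\frac{X_t}{X_{t-1}}\le\sum_km_kw_k(\sigma)\le1-\mu(y)-\frac{I_\mu(y)}2\le1-\frac{V_\mu(y)}2.$$
If $y$ is correct, the ratio is zero and the final bound still holds. By Lemma C.1, $\mathbb EX_T\le(1-\kappa/8)^T$.

Lemmas C.2 and C.3 and Markov's inequality now give
$$\Pr[\text{no success in }T\text{ rounds}]\ \le\ \frac\delta2+\left(\frac{4T}\delta\right)^{nW}e^{-\kappa T/8}.$$
This is at most $\delta$ when $T\ge(16nW/\kappa)\log(4T/\delta)$. That condition holds for a horizon of the stated order. ∎

## Appendix D: Proofs for Section 4.3

### D.1 Proof of Theorem 4.3

**The bound $\kappa\le\lambda$.** Given $s_1<\dots<s_d$, let $\mu$ be uniform on a tree with $W$ choices at these steps and one choice at all others. For every $y$ in the tree, $\mu(y)=W^{-d}$, $m_{s_j}\le W^{-(j-1)}$, and all other $m_k$ vanish. Minimizing over $d$ and the positions gives $\kappa\le\lambda$.

**The bound $\kappa\ge\lambda/(2nW)$.** Given $\mu$, build $y$ by always moving to the child of largest mass. Let $a_i$ be the mass of the extensions of $y_{1:i}$. Then
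$$a_0=1,\qquad a_i\ge a_{i-1}/W,\qquad m_i=a_{i-1}-a_i,\qquad a_n=\mu(y).$$
Put $u_i=\log_W(1/a_i)$. The intervals $J_i=[u_{i-1},u_i)$ partition $[0,u_n)$, and each has length at most $1$.

Call $J_i$ *small* if $m_i<a_{i-1}/(2n)$. The small intervals have total length less than
$$-n\log_W\!\left(1-\frac1{2n}\right)\le\log_W2\le1.$$
So there is $\theta\in[0,1)$ such that none of $\theta,\theta+1,\theta+2,\dots$ lies in a small interval.

Suppose exactly $d\ge0$ of these points lie below $u_n$. They fall in distinct intervals $J_{s_1},\dots,J_{s_d}$ with $s_1<\dots<s_d$. Since $u_{s_j-1}\le\theta+j-1$ and $u_n\le\theta+d$,
$$m_{s_j}\ge\frac{a_{s_j-1}}{2n}\ge\frac{W^{-j}}{2n},\qquad\mu(y)\ge W^{-d-1}.$$
It follows that $V_\mu(y)\ge\lambda/(2nW)$. The bounds on $T^\star$ now follow from Theorems 4.1 and 4.2.

**Inequality (1).** For the upper bound, use the distribution and the positions that attain $D(\varepsilon)$, together with $\sum_jW^{-(j-1)}\le2$.

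For the lower bound, take any $d$, positions and $q$. If $d\le D(\varepsilon)$, the term $W^{-d}$ suffices. Otherwise, one of the first $D(\varepsilon)+1$ positions has $H(q,\mathcal P_{s_j})>\varepsilon$, and its coefficient is at least $W^{-D(\varepsilon)}$. ∎

### D.2 Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** If $D(n^{-c})\le c\log_Wn$, then (1) gives $\lambda\ge n^{-2c}$, so $T^\star$ is polynomial. Conversely, suppose $T^\star\le n^a$. Then $\lambda\ge n^{-a}/54$. With $c=a+1$, inequality (1) gives $W^{-D(n^{-c})}\ge\lambda-2n^{-c}\ge n^{-c}$ for large $n$. ∎

**Corollary 4.5.** We use that $H(q,Q)\le\tau^2/9$ implies $\mathrm{TV}(q,Q)<\tau/2$ for $\tau>0$. The lower bounds follow from (1) with $\varepsilon=0$. In the upper bounds, $\log(1/\lambda)\le n\log W$.

(a) The uniform distribution on $\lfloor1/p\rfloor$ positions lies in $\mathcal P_k$ for each of them, so $D(0)\ge\lfloor1/p\rfloor$. If $H(q,\mathcal P_k)\le p^4/9$, then
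$$q(k)>p-\frac{p^2}2\ge\frac p{1+p}.$$
Hence $D(p^4/9)<1/p+1$.

(b) The point mass at $\Delta+1$ lies in $\mathcal P_1,\dots,\mathcal P_{\Delta+1}$, so $D(0)\ge\Delta+1$. If $j>k+\Delta$, the event $\{\sigma\le k+\Delta\}$ shows that $\mathrm{TV}(\mathcal P_k,\mathcal P_j)\ge p$. Hence $D(p^2/9)\le\Delta+1$.

(c) Distinct positions have laws at total variation distance at least $1/n$, so $D(1/(9n^2))=1$. ∎

### D.3 Proof of Proposition 4.6

We use a version of the protocol with weights in $\{0,1\}$. Let $p=c/n$. Maintain a set $Z$ of assignments, initially all of them. While $Z$ is nonempty:

1. Choose $y\in Z$ by always moving to the child with more extensions in $Z$. Accept if $y$ satisfies the formula.
2. Run the reflector $3n^5$ times on $y$. Let $L$ be the set of indices with empirical frequency above $p/(1+p)$, so that $|L|<1/p+1$.
3. Delete $y$ from $Z$. For each $k\notin L$, acquit $y_{1:k}$ by deleting $B_k(y)$.

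Reject if $Z$ becomes empty.

**Running time.** Let $\rho_i$ be the fraction of the extensions of $y_{1:i}$ in $Z$ that an iteration deletes. Then $\rho_n=1$. If $i\notin L$, then $\rho_{i-1}\ge\rho_i$. If $i\in L$, then $\rho_{i-1}\ge\rho_i/2$, by the choice of $y$. So $\rho_0\ge2^{-1/p-1}$, and there are $O(n2^{1/p})$ iterations. Storing the counts on the tree of visited prefixes makes each iteration take polynomial time.

**Correctness.** An unsatisfiable formula is never accepted. For a satisfiable one, $p-p/(1+p)\ge p^2/2$. By Hoeffding's inequality, $k(y)\notin L$ has probability at most $\exp(-3n^5p^4/2)\le4^{-n}$ in each iteration. There are at most $2^n$ iterations, so with probability at least $1-2^{-n}$ no first-error prefix is acquitted. In that case the correct trace constructed in Lemma C.3 is never deleted, and the algorithm accepts. ∎

## Appendix E: Proofs for Section 5

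### E.1 Proof of Theorem 5.3, Part 1

We construct one reflector that is valid for many different solutions.

Take $\varepsilon$-confusable pairs $k_1<j_1\le k_2<j_2\le\cdots$. For each $r$, choose a convex combination
$$R_r=\sum_{i=k_r+1}^{j_r}\alpha_iQ_i,\qquad Q_i\in\mathcal P_i,\qquad\mathrm{TV}(R_r,\mathcal P_{k_r})\le\varepsilon.$$
The ranges $(k_r,j_r]$ are disjoint, so $\alpha_i$ and $Q_i$ are well defined.

**The base model.** We build a tree from *open* prefixes and *decoys*. The root is open. An open prefix of length $i-1<n$ has the following children.

- If $i\in(k_r,j_r]$ and $\alpha_i>0$, it has one decoy child, chosen with probability
$$\frac{(1-\beta)\alpha_i}{1-(1-\beta)\sum_{k_r<l<i}\alpha_l}\ \le\ 1-\beta.$$
- If $i$ is one of the $k_r$, it has enough open children to make $W$ children in total. Otherwise it has one open child. The open children share the remaining probability equally.

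Each open child has probability at least $\beta/W$. A decoy of length $i$ has a single completion $y$, and we set $K(y)=Q_i$. On open traces, let $K$ be any fixed law. The only correct trace $z$ is uniform among the $N$ open traces.

**Validity.** A first-error prefix is either a decoy or an open prefix of some length $k_r$. A decoy $v$ of length $i$ has $q(v)=Q_i\in\mathcal P_i$.

From an open prefix $v$ of length $k_r$, the base model enters a decoy at step $i\in(k_r,j_r]$ with probability exactly $(1-\beta)\alpha_i$. So $q(v)=(1-\beta)R_r+\beta q'$ for some distribution $q'$. Hence $\mathrm{TV}(q(v),\mathcal P_{k_r})\le\varepsilon+\beta\le\xi$.

**Counting.** Neither $P$ nor $K$ depends on $z$. We can therefore generate the searcher's attempts independently of $z$ and stop when one equals $z$. So $T$ attempts succeed with probability at most $T/N$.

Using all $M(\varepsilon)$ pairs gives $N\ge(W-1)^{M(\varepsilon)}$. If we use only the odd-numbered pairs, no decoy occurs at any of the chosen steps $k_r$. This gives $N=W^{\lceil M(\varepsilon)/2\rceil}$. ∎

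### E.2 Proof of Theorem 5.3, Part 2

Write $M=M(\varepsilon)$. For the analysis, define $K$ arbitrarily on correct traces and let the search continue after a success. Then $q(v)$ is defined for every prefix. For a proper prefix, it is the $P$-average of $q$ over the children.

**Blocks.** Partition $[n]$ from left to right into intervals, making each as long as possible without containing both members of an $\varepsilon$-confusable pair. Each block $[a,b]$ other than the last yields a confusable pair $(k,b+1)$ with $a\le k\le b$. These pairs are ordered as in Definition 5.2, so there are at most $M+1$ blocks.

**Tests.** Fix a block $[a,b]$ and $a\le k<b$. The pair $(k,b)$ is not confusable. By minimax there are $\phi_k:\Sigma\to[0,1]$ and $\theta_k$ such that $\phi_k$ has mean at most $\theta_k$ on $\mathcal P_k$, and at least $\theta_k+\varepsilon$ on $\mathcal P_i$ for $k<i\le b$.

Put $F_k(v)=\mathbb E_{q(v)}\phi_k$. Since $\xi\le\varepsilon/4$, every first-error prefix $v$ satisfies
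$$F_k(v)\le\theta_k+\frac\varepsilon4\quad\text{if }|v|=k,\qquad F_k(v)\ge\theta_k+\frac{3\varepsilon}4\quad\text{if }k<|v|\le b. \tag{2}$$
We estimate $F_k(v)$ by submitting fresh base-model continuations of $v$. Assume for now that all estimates are within $\eta=\varepsilon/(8n)$ of the true values.

**Lemma E.1 (Crossing a block).** From a prefix $h$ of length $a-1$, at most $2nW^2$ estimates produce at most $W$ prefixes of length $b$. If $h$ is viable, so is one of them.

*Proof.* Let the current prefix have length $k-1$, starting from $h$ with $k=a$. If $k=b$, output all its children. Otherwise, estimate $F_k$ at each child. There are two cases.

*Some estimate exceeds $\theta_k+\varepsilon/4+\eta$.* By (2), that child is not a first-error prefix, so it is viable if the current prefix is. Move to it, increase $k$, and repeat.

*No estimate does.* Then every child has $F_k\le\theta_k+\varepsilon/4+2\eta$. Keep $k$ fixed. From each child, descend to length $b$, always moving to the child with the smallest estimate of $F_k$. Output the endpoints.

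In the second case, the value of $F_k$ at a prefix is an average of its values at the children. Each move therefore raises $F_k$ by at most $2\eta$. Throughout every descent,
$$F_k\le\theta_k+\frac\varepsilon4+2n\eta=\theta_k+\frac\varepsilon2.$$
By (2), no descent meets a first-error prefix of length greater than $k$. A viable current prefix has a viable child, and the descent from that child stays viable.

The moves before the descents use at most $nW$ estimates, and the descents use at most $nW^2$. ∎

Start from the root, and apply the lemma to every current prefix, one block at a time. This ends with at most $W^{M+1}$ complete traces, one of which is correct. Submit them all.

The lemma is applied at most $\sum_{r=0}^MW^r\le2W^M$ times, so there are at most $4nW^{M+2}$ estimates. This count holds whether or not the estimates are accurate. By Hoeffding's inequality and a union bound, $O(n^2\varepsilon^{-2}\log(nW^{M+2}/\delta))$ attempts per estimate make all of them accurate with probability at least $1-\delta$. ∎

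### E.3 Proof of Corollary 5.4

(a) If $M(n^{-c})\le c\log_Wn$, apply part 2 of Theorem 5.3 with $\varepsilon=n^{-c}$ and $\xi=\varepsilon/4$.

Conversely, suppose $T^\star_{\rm avg}(n^{-a})\le n^a$. Part 1 with $\varepsilon=\beta=n^{-a}/2$ gives $W^{M(\varepsilon)}\le\frac94n^{2a}$. Since $M$ is nondecreasing in $\varepsilon$, the criterion holds with $c=2a+1$.

(b) Let $p>1/2$ and $\mathcal P_k=\{Q:Q(k)\ge p\}$. Every mixture of laws from later positions gives the flag $k$ probability at most $1-p$. It is therefore at distance at least $2p-1$ from $\mathcal P_k$. Thus $M(p-\frac12)=0$, and part 2 applies with $\xi=0$.

For $p<1/2$, use $\mathcal P_k=\{Q:Q(k)\ge1/2\}$. The uniform law on $\{k,k+1\}$ lies in $\mathcal P_k\cap\mathcal P_{k+1}$, so $M(0)=n-1$. Apply part 1 with $\varepsilon=0$ and $\xi=\beta=\frac12-p$. The resulting reflector has average accuracy at least $\frac12-\beta=p$. ∎
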